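Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Spherical majorants in minimax stochastic programs with known mean and bounded range

Suppose that all we know about a random vector in $\mathbb R^m$ is its mean and a bound $V$ on the Euclidean diameter of its support. We look for one probability distribution that bounds the worst case expectations of all convex losses at once. We prove that there is a unique such distribution of least total variance. For $m\ge3$ it is uniform on a sphere of explicit radius, and for $m\le2$ it is a projection of the three-dimensional one. It is exact for all simple recourse losses if and only if $m\le3$. For $m\ge3$ it gives the best possible two-sided approximation of the minimax bound by a distribution independent of the loss. As a consequence, the normal distribution with covariance $\frac\pi8V^2I$ is a bound in every dimension, and $\pi/8$ is optimal. Finally, for fixed accuracy and confidence, $O(m)$ slightly dilated random scenarios already bound all convex losses simultaneously.

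## 1. Introduction

The oldest upper bound of stochastic programming, due to Edmundson and Madansky [15], replaces an incompletely known distribution by one that does not depend on the convex loss. For a class $\mathcal P$ of distributions of an $m$-dimensional random vector $\omega$, such a replacement bounds the minimax problem

$$\inf_{x\in\mathcal X}\ \sup_{P\in\mathcal P}E_Pf(x,\omega)\tag{1}$$

by an ordinary stochastic program. It requires $f(x,\cdot)$ to be convex, as in two-stage linear programs with complete fixed recourse and random right-hand sides. It also requires a known polytope containing the support.

In Example 2.3 of [6], Dupačová considers information of another kind. For $m=1$, her class $\mathcal P_{\mu,V}$ consists of the distributions with mean $\mu$ whose range of variation is at most $V$. The length of the support is bounded but its position is free, so the class is not convex. She proves that

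$$\max_{P\in\mathcal P_{\mu,V}}E_P(x-\omega)^+=\begin{cases}(V+x-\mu)^2/(4V),&|x-\mu|\le V,\\ (x-\mu)^+,&\text{otherwise.}\end{cases}\tag{2}$$

The maximizing distribution changes with $x$. Yet the right-hand side is, for every $x$, the expectation under the uniform distribution on $[\mu-V,\mu+V]$.

We ask what replaces this uniform distribution in $\mathbb R^m$, when $V$ bounds the diameter of the support. A distribution that bounds the worst case expectation of every convex function will be called a *majorant*. The closest earlier results are the following.

- On the line, a class with fixed mean that has a majorant has a least one, obtained by maximizing $E_P(x-\omega)^+$ for each $x$ [12]. This is used in minimax problems in [4, 16]. In higher dimensions the convex order is not a lattice [18] and is not determined by one-dimensional projections [10], so this construction is unavailable.
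- Under a diameter constraint in $\mathbb R^m$, the maximal variance is known and is attained on a regular simplex [14]. This concerns one particular loss.
- Every subgaussian vector is dominated in convex order by a universal multiple of a Gaussian vector [19, 20]. The optimal multiples have been found in dimension one [5, 21]. For scalar functions with bounded differences, Ercan [7, formula (1.14)] gives the sharp variance factor $\pi/8$.

Our answer for $m\ge3$ is the uniform distribution on the sphere with centre $\mu$ and radius $r_mV$, where

$$r_m=\frac{\sqrt\pi\,\Gamma\big(\frac{m+1}2\big)}{2\,\Gamma\big(\frac m2\big)},\qquad r_3=1,\qquad r_m\sim\sqrt{\pi m/8}.\tag{3}$$

In particular, *every centred distribution in $\mathbb R^3$ whose support has diameter at most one is dominated in convex order by the uniform distribution on the unit sphere.* By Archimedes' theorem the one-dimensional projections of this majorant are uniform on $[-1,1]$, so it reproduces (2) in every direction.

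In Section 2 we prove the domination and its optimality, decide when (2) can be reproduced for an arbitrary norm, and find all normal majorants. The proof passes through Gini's mean difference of the slopes of the loss and uses a sharp trace inequality of Cianchi [3]. In Section 3 we show that a number of scenarios linear in $m$ suffices for fixed accuracy and confidence. Section 4 treats multistage problems and bounds on pairwise differences.

## 2. $\mathcal P$ defined by the mean and the range

### 2.1. *Basic assumptions and first bounds*

We write $|\cdot|$ for the Euclidean norm and $B$ for its closed unit ball. A shift allows us to take $\mu=0$.

**Assumption 2.1** The set $K\subset\mathbb R^m$ is compact, convex, symmetric about the origin and has nonempty interior. All convex functions considered are finite on the whole space.

Put $h_K(u)=\max_{v\in K}u^\top v$. Let $\mathcal P_K$ be the class of distributions with mean zero such that $z-z'\in K$ for all $z,z'$ in the support, and let

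$$U_K(\varphi)=\sup_{P\in\mathcal P_K}E_P\varphi(\omega).$$

For $K=VB$ with $V>0$ we write $\mathcal P_V$ and $U_V$.

**Definition 2.2:** An integrable random vector $Z$, or its distribution, is a *majorant* of $\mathcal P_K$ if $U_K(\varphi)\le E\varphi(Z)$ for all convex $\varphi$. A majorant is *exact* if equality holds for all simple recourse losses $\varphi(z)=(t-u^\top z)^+$, $t\in\mathbb R$, $u\in\mathbb R^m$.

Throughout, $\xi$ is uniform on $[-1,1]$. Fix $u\ne0$ and $v\in K$ with $u^\top v=h_K(u)$. Under $P\in\mathcal P_K$, the range of $u^\top\omega$ is at most $h_K(u)$. Conversely, every centred variable $Y$ with such a range arises from $\omega=Yv/h_K(u)$. Hence (2) gives

$$\sup_{P\in\mathcal P_K}E_P(t-u^\top\omega)^+=E\big(t-h_K(u)\xi\big)^+.\tag{4}$$

Let $Z$ be a majorant. Linear losses show that $EZ=0$. Comparison with the uniform distribution on $\pm v/2$ gives

$$E|u^\top Z-t|\ge\tfrac12h_K(u)\quad\text{for all }t.\tag{5}$$

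For a centred variable $Y$, the continuous function $t\mapsto E(t-Y)^+$ determines the distribution, and $EY^2=2\int[E(t-Y)^+-t^+]\,dt$. Therefore (4) also gives

$$E(u^\top Z)^2\ge\tfrac13h_K(u)^2,\tag{6}$$

with equality only if $u^\top Z$ is distributed as $h_K(u)\xi$.

Every convex function is the limit of an increasing sequence of functions

$$\varphi(z)=\max_{1\le i\le k}(a_i^\top z+b_i),\tag{7}$$

so it suffices to test majorants on these. For a given representation (7) define

$$G_K(\varphi)=\max_p\Big\{\sum_ip_ib_i+\frac12\sum_{i,j}p_ip_j\,h_K(a_i-a_j)\Big\},\tag{8}$$

where $p$ runs over probability vectors. For $K=B$ the second term is the multivariate Gini mean difference of the slopes, cf. [13].

**Lemma 2.3:** *For $\varphi$ of the form (7), $U_K(\varphi)\le G_K(\varphi)\le U_{2K}(\varphi)$.*

**Proof:** Let $\omega$ have distribution $P\in\mathcal P_K$. Let $I$ be the first maximizing index in (7) at $\omega$, and let $(\omega',I')$ be an independent copy of $(\omega,I)$. Since $E\omega=0$,

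$$Ea_I^\top\omega=\tfrac12E(a_I-a_{I'})^\top(\omega-\omega')\le\tfrac12Eh_K(a_I-a_{I'}).$$

Adding $Eb_I$ proves the first inequality.

For the second, choose $v_{ij}=-v_{ji}\in K$ with $(a_i-a_j)^\top v_{ij}=h_K(a_i-a_j)$. Given $p$, place mass $p_i$ at $z_i=\sum_jp_jv_{ij}\in K$. This distribution is centred and belongs to $\mathcal P_{2K}$. Its expected loss is at least $\sum_ip_i(a_i^\top z_i+b_i)$, which equals the objective in (8). □

### 2.2. *The spherical majorant*

Let $\theta$ be uniform on the unit sphere of $\mathbb R^m$ and put $\kappa=E|\theta_1|$. For $m\ge3$, formula (3) says that $r_m=1/(2\kappa)$, and we set $Z^*=r_m\theta$. A standard normal vector $\zeta$ satisfies $\kappa E|\zeta|=\sqrt{2/\pi}$. Since $E|\zeta|\le\sqrt m$, $\kappa\le m^{-1/2}$ and $r_3=1$, we have $1\le r_m\le\sqrt{\pi m/8}$.

For $m\le2$, let $Z^*$ consist of the first $m$ coordinates of a uniform point on the unit sphere of $\mathbb R^3$, and put $r_m=1$. Thus $Z^*$ is uniform on $[-1,1]$ for $m=1$. For $m=2$ it has density $(2\pi)^{-1}(1-|z|^2)^{-1/2}$ on the unit disc.

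**Theorem 2.4:** *For every $m\ge1$ and every $\varphi$ of the form (7),*

$$G_B(\varphi)\le E\varphi(Z^*).\tag{9}$$

*Consequently $VZ^*$ is a majorant of $\mathcal P_V$. Every majorant $Z$ of $\mathcal P_V$ satisfies $E|Z|^2\ge V^2E|Z^*|^2$, with equality only if $Z$ is distributed as $VZ^*$.*

We use the following theorem of Cianchi [3, Theorem 1.2]. Let $m\ge3$ and let $\sigma$ be the surface area of the unit sphere. Then every smooth function $w$ on $B$ satisfies

$$E|w(\theta)-Ew(\theta)|\le\frac1{\kappa\sigma}\int_B|\nabla w(z)|\,dz.\tag{10}$$

The next lemma transfers this scalar inequality to gradients of convex functions without loss in the constant.

**Lemma 2.5:** *Let $m\ge3$, let $\psi$ be a maximum of finitely many affine functions, and let $\theta'$ be an independent copy of $\theta$. Then*

$$\tfrac12E|\nabla\psi(\theta)-\nabla\psi(\theta')|\le r_m\,E\,\theta^\top\nabla\psi(\theta).\tag{11}$$

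**Proof:** Let $w$ be smooth and put $q(t)=\Pr\{w(\theta)>t\}$. Take a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Apply (10) to $\chi((w-t)/\tau)$ with $\tau>0$. As $\tau\downarrow0$, the left-hand side tends to $2q(t)(1-q(t))$. The integral of the right-hand side over $t\in\mathbb R$ equals $(\kappa\sigma)^{-1}\int_B|\nabla w|$ for each $\tau$. Fatou's lemma gives

$$E|w(\theta)-w(\theta')|=\int2q(t)(1-q(t))\,dt\le\frac1{\kappa\sigma}\int_B|\nabla w|\,dz.\tag{12}$$

Suppose first that $\psi$ is smooth and convex, with Hessian $H(z)$. Let $\eta$ be a further independent uniform point on the sphere, so that $E|\eta^\top v|=\kappa|v|$ for each $v$. The eigenvalues $\lambda_i$ of $H(z)$ are nonnegative. Computing in an eigenbasis, we get

$$E|H(z)\eta|\le\sum_i\lambda_iE|\eta_i|=\kappa\,\Delta\psi(z).$$

Apply (12) to $w=\eta^\top\nabla\psi$, whose gradient is $H\eta$, and average over $\eta$. With the divergence theorem this gives

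$$\kappa\,E|\nabla\psi(\theta)-\nabla\psi(\theta')|\le\frac1\sigma\int_B\Delta\psi\,dz=E\,\theta^\top\nabla\psi(\theta),$$

which is (11).

For $\psi=\max_i\ell_i$ with $\ell_i$ affine, use the smooth convex functions $\tau\ln\sum_i\exp(\ell_i/\tau)$. Their gradients are uniformly bounded and converge to $\nabla\psi$ outside finitely many hyperplanes as $\tau\downarrow0$. Dominated convergence completes the proof. □

**Proof of Theorem 2.4:** By scaling, assume $V=1$.

*Domination.* For $m\le2$ we may regard $\varphi$ as a function on $\mathbb R^3$, so it suffices to prove (9) for $m\ge3$. Take a maximizer $p$ in (8). If several slopes coincide, move their weights to one with the largest intercept, which does not decrease the objective. Keep only the indices with $p_i>0$. Their slopes are now distinct.

We construct a random index with distribution $p$ by changing the intercepts. This is the standard construction of a power diagram with prescribed masses [1]. The idea of fixing the distribution of a maximizing index goes back to Fernique, see [20]. Consider

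$$\Phi(\beta)=E\max_i(a_i^\top\theta+\beta_i)-\sum_ip_i\beta_i.$$

Adding the same constant to all $\beta_i$ leaves $\Phi$ unchanged. On the hyperplane $\sum_ip_i\beta_i=0$ we have $\Phi(\beta)\ge\max_i\beta_i$, so $\Phi$ is coercive there. Hence it has a global minimizer $\beta$.

Let $J$ be the maximizing index of $\psi(z)=\max_i(a_i^\top z+\beta_i)$ at $z=\theta$. Ties have probability zero, so $\Phi$ is differentiable and

$$0=\partial_i\Phi(\beta)=\Pr\{J=i\}-p_i.$$

Since $\nabla\psi(\theta)=a_J$ almost surely, Lemma 2.5 yields

$$E\varphi(r_m\theta)\ge Eb_J+r_mEa_J^\top\theta\ge\sum_ip_ib_i+\frac12\sum_{i,j}p_ip_j|a_i-a_j|.$$

This is (9). By Lemma 2.3, $Z^*$ is a majorant.

*Least variance for $m\le3$.* Here $u^\top Z^*$ is distributed as $\xi$ for every unit vector $u$, so $E|Z^*|^2=m/3$. Summing (6) over an orthonormal basis gives $E|Z|^2\ge m/3$. If equality holds, it holds in (6) for every $u$. Then $Z$ and $Z^*$ have the same one-dimensional projections, and hence the same distribution.

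*Least variance for $m\ge4$.* Average (5) with $t=0$ over the unit vectors $u$. This gives $\kappa E|Z|\ge\frac12$, so

$$E|Z|^2\ge(E|Z|)^2\ge r_m^2.$$

Suppose that equality holds. Then $Y=Z/r_m$ lies on the unit sphere. The continuous function $u\mapsto E|u^\top Y|$ on the sphere is at least $\kappa$ and has average $\kappa$, so it equals $\kappa$ everywhere.

By (5), the function $t\mapsto E|u^\top Y-t|$ therefore has a minimum at $t=0$. By Fubini's theorem, $\Pr\{u^\top Y=0\}=0$ for almost every $u$. Differentiating at $t=0$ for these $u$, we obtain

$$E|u^\top Y|=\kappa,\qquad E\operatorname{sign}(u^\top Y)=0\qquad\text{for almost every unit }u.$$

Multiply these identities by a spherical harmonic $S(u)$ of degree $l\ge1$ and integrate over $u$. The Funk–Hecke multiplier of $|s|$ is nonzero for even $l$, and that of $\operatorname{sign}s$ is nonzero for odd $l$ [9, Section 3.4]. Hence $ES(Y)=0$ for all such $S$, and $Y$ is uniform. □

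**Remark 1:** For $m=3$, inequality (12) also has a direct explanation. The chord joining $\theta$ and $\theta'$ lies on a line whose direction $u$ is uniform and whose foot point is uniform in the unit disc of $u^\perp$. Integration along the chord gives

$$E|w(\theta)-w(\theta')|\le\frac1\pi\,E\int_B|u^\top\nabla w|\,dz=\frac1{2\pi}\int_B|\nabla w|\,dz.$$

### 2.3. *Tightness of the bound*

#### 2.3.1. *Simple recourse losses*

We can now say precisely how far the coincidence observed in (2) extends.

**Theorem 2.6:** *The class $\mathcal P_K$ has an exact majorant if and only if $K$ is an ellipsoid and $m\le3$. If $K=LB$ with $L$ nonsingular and $m\le3$, the distribution of $LZ^*$ is the only exact majorant.*

**Proof:** By (4), a majorant $Z$ is exact if and only if $u^\top Z$ is distributed as $h_K(u)\xi$ for every $u$. This determines the distribution of $Z$.

It also implies that $Z$ has a covariance matrix $\Sigma$ with $h_K(u)^2=3u^\top\Sigma u$. Hence $K=LB$ for $L=(3\Sigma)^{1/2}$. All projections of $Y=L^{-1}Z$ on unit vectors are distributed as $\xi$. Using a countable dense set of directions we get $|Y|\le1$ almost surely, whereas $E|Y|^2=m/3$. Thus $m\le3$.

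Conversely, let $K=LB$ and $m\le3$. Theorem 2.4 and a linear substitution show that $LZ^*$ is a majorant. Its projection $u^\top LZ^*$ is distributed as $|L^\top u|\,\xi=h_K(u)\xi$. □

#### 2.3.2. *Arbitrary convex losses*

A majorant is in general conservative. We measure this by the factor by which the range must be enlarged to account for its expectations.

**Theorem 2.7:** *Let $m\ge3$ and $c_m=r_m\sqrt{2+2/m}$. The inequalities*

$$U_V(\varphi)\le E\varphi(Z)\le U_{cV}(\varphi)\quad\text{for all convex }\varphi\tag{13}$$

*hold with $Z=VZ^*$ and $c=c_m$. No integrable $Z$ satisfies them with $c<c_m$, and no other distribution satisfies them with $c=c_m$.*

**Proof:** A regular simplex inscribed in the sphere of radius $r_mV$ has edge length $c_mV$. The uniform distribution on its vertices thus belongs to $\mathcal P_{c_mV}$. Averaging over all rotations gives the distribution of $VZ^*$, which proves the right inequality. The left one is Theorem 2.4.

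Now let $Z$ satisfy (13). By Jung's theorem, a set of diameter $cV$ lies in a ball of radius $cV\sqrt{m/(2m+2)}$. The mean minimizes the expected squared distance, so the square of this radius bounds $U_{cV}(|\cdot|^2)$; cf. [14]. By Theorem 2.4,

$$r_m^2V^2\le E|Z|^2\le c^2V^2\frac m{2m+2}.$$

Hence $c\ge c_m$. If $c=c_m$, then $Z$ has the least possible variance and is distributed as $VZ^*$. □

For $m\ge3$ and $f(x,\cdot)$ convex, the optimal value of

$$\text{minimize }Ef(x,\mu+VZ^*)\text{ for }x\in\mathcal X$$

therefore lies between the minimax values (1) for the ranges $V$ and $c_mV$. No assumption on $\mathcal X$ or on the dependence of $f$ on $x$ is needed. We have $c_3=\sqrt{8/3}$ and $c_m\sim\frac12\sqrt{\pi m}$. The growth of $c_m$ is the price of independence of the loss, since the loss-dependent bound of Lemma 2.3 has the factor $2$ in all dimensions.

### 2.4. *Other majorants and other sets $K$*

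For the elliptical distributions below, the necessary condition (5) with $t=0$ is already sufficient.

**Theorem 2.8:** *Let $\zeta$ be an integrable, rotationally invariant random vector in $\mathbb R^d$ with $d\ge3$, and let $L$ be an $m\times d$ matrix. Then $L\zeta$ is a majorant of $\mathcal P_K$ if and only if*

$$E|u^\top L\zeta|\ge\tfrac12h_K(u)\quad\text{for all }u.$$

*In particular, for every $m\ge1$, the distribution $N(0,\Sigma)$ is a majorant of $\mathcal P_K$ if and only if $u^\top\Sigma u\ge\frac\pi8h_K(u)^2$ for all $u$.*

**Proof:** Necessity is (5). For sufficiency, rescale $\zeta$ and $L$ so that $E|\zeta|=r_d$. Write $\zeta=\rho\theta$ with $\rho\ge0$ independent of the uniform direction $\theta$ in $\mathbb R^d$. The condition becomes $|L^\top u|\ge h_K(u)$, that is, $K\subset LB$.

The Moore–Penrose inverse then satisfies $LL^+=I$ and $L^+K\subset B$. If $\omega$ has a distribution in $\mathcal P_K$, the vector $L^+\omega$ is centred and its support has diameter at most one. Theorem 2.4 and Jensen's inequality in $\rho$ give

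$$E\varphi(\omega)=E\varphi(LL^+\omega)\le E\varphi(r_dL\theta)\le E\varphi(L\zeta).$$

For the last statement take $\zeta$ standard normal, $d=\max\{m,3\}$ and $LL^\top=\Sigma$. □

Thus $N(0,s^2I)$ is a majorant of $\mathcal P_V$ exactly when $s^2\ge\pi V^2/8$. This is a sharp, dimension-free form of Hoeffding's lemma for all convex functions. For comparison, the usual smoothing argument adds noise $N(0,\frac12V^2I)$, observes that the sum is more log-concave than $N(0,V^2I)$, and applies Hargé's inequality [11]. It gives only $s^2=V^2$.

The case of separate bounds on the coordinates is elementary.

**Example 2.9** Let $K=\prod_j[-V_j,V_j]$, $R=\sum_jV_j$ and $q_j=V_j/R$. Choose an index $J$ with probabilities $q_j$, independently of $\xi$, and let $e_j$ be the coordinate vectors. Convexity gives $\varphi(\omega)\le\sum_jq_j\varphi(\omega_je_j/q_j)$, and each $\omega_j/q_j$ has range at most $R$. By the one-dimensional case, $R\xi e_J$ is a majorant. Its total variance $R^2/3$ is the least possible, as one sees by averaging (6) over $u\in\{-1,1\}^m$.

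## 3. Stability with respect to sampling

For computation one wants a majorant with finitely many scenarios. By (4), their convex hull must contain $VB$, so at least $m+1$ are needed. With exactly $m+1$ scenarios, the majorant is much more dispersed than $VZ^*$ when $m$ is large.

**Example 3.1** Let a majorant $Z$ of $\mathcal P_V$ take the values $z_0,\dots,z_m$ with probabilities $p_0,\dots,p_m$. This is the Edmundson–Madansky distribution of a simplex containing $VB$. The barycentric coordinates have the form $p_i+g_i^\top z$ and are nonnegative on $VB$, so $V|g_i|\le p_i$. Taking the trace in $\sum_iz_ig_i^\top=I$ gives

$$m\le\sum_i|z_i||g_i|\le E|Z|/V.$$

Thus $E|Z|\ge mV$, whereas $|VZ^*|\le\sqrt m\,V$.

One could instead look for a discrete distribution that dominates $Z^*$ itself. For $m\ge3$ its convex hull would have to contain $r_mB$. With scenarios of norm $O(r_m)$, this requires a number of scenarios exponential in $m$. The next theorem shows that far fewer are needed to dominate the class $\mathcal P_V$.

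**Theorem 3.2:** *Let $m\ge1$ and $\varepsilon,\delta\in(0,1)$. Let $Z_1,\dots,Z_N$ be independent copies of $Z^*$, where*

$$N\ge C\,m\,\varepsilon^{-4}\ln\frac3{\varepsilon\delta},\qquad C=4\cdot10^4.\tag{14}$$

*With probability at least $1-\delta$, the uniform distribution on the $2N$ scenarios $\pm VZ_j/(1-\varepsilon)$ is a majorant of $\mathcal P_V$.*

On this event one sample gives upper bounds for all decisions and all convex losses. Its size does not depend on the dimension of $x$, on Lipschitz constants or on the number of linear pieces. For $m\ge3$ its total variance is $(1-\varepsilon)^{-2}$ times the least possible. We have not optimized $C$. For the losses $|u^\top z|$ alone, sufficiency of a linear number of points is the classical embedding of $\ell_2^m$ into $\ell_1^N$ [8].

We first reduce the class to distributions whose number of atoms does not depend on $m$.

**Lemma 3.3:** *Let $k\ge2$ and let $Q$ have a finite first moment. Suppose that*

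$$\frac1k\sum_{i=1}^k\varphi(z_i)\le E_Q\varphi$$

*for every convex $\varphi$ and all $z_1,\dots,z_k$ with $\sum_iz_i=0$ and $z_i-z_j\in K$. Then $Q$ is a majorant of $\mathcal P_{(1-1/k)K}$.*

**Proof:** Let $\omega_1,\dots,\omega_k$ be independent with distribution $P\in\mathcal P_K$, and let $\bar\omega$ be their average. The points $\omega_i-\bar\omega$ satisfy the hypothesis almost surely, and $E[\omega_1-\bar\omega\mid\omega_1]=(1-1/k)\omega_1$. Jensen's inequality and exchangeability give

$$E\varphi\big((1-1/k)\omega_1\big)\le E\,\frac1k\sum_i\varphi(\omega_i-\bar\omega)\le E_Q\varphi.\qquad\square$$

**Proof of Theorem 3.2:** Let $\hat Q$ be uniform on the points $\pm Z_j$. By scaling, we must show that $\hat Q$ is a majorant of $\mathcal P_{1-\varepsilon}$. Put $k=\lceil2/\varepsilon\rceil\le3/\varepsilon$. Let $\mathcal F$ be the set of functions (7) with

$$\sum_{i=1}^k|a_i|\le2k,\qquad\sum_{i=1}^k|b_i|\le2k,$$

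and put

$$D=\sup_{\varphi\in\mathcal F}\Big\{E\varphi(Z^*)-\frac1N\sum_{j=1}^N\varphi(Z_j)\Big\}.$$

Both $\mathcal F$ and the distribution of $Z^*$ are invariant under $z\mapsto-z$. Therefore

$$E_{\hat Q}\varphi\ge E\varphi(Z^*)-D\quad\text{for all }\varphi\in\mathcal F.\tag{15}$$

*Step 1: if $D\le\varepsilon/2$, then $\hat Q$ is a majorant of $\mathcal P_{1-\varepsilon}$.* Put $\lambda=1-\varepsilon/2$. Since $(1-1/k)\lambda\ge1-\varepsilon$, it suffices to verify the hypothesis of Lemma 3.3 for $K=\lambda B$. Suppose it fails, so that

$$E_{\hat Q}\varphi<\frac1k\sum_i\varphi(z_i)\tag{16}$$

for some convex $\varphi$ and points with $\sum_iz_i=0$ and $|z_i-z_j|\le\lambda$.

Replace $\varphi$ by the maximum of $k$ affine functions $a_i^\top z+b_i$ that support it at the points $z_i$. This preserves (16). Then subtract the average of these affine functions. Both distributions are centred, so (16) still holds, and now $\sum_ia_i=0$ and $\sum_ib_i=0$.

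Put $g=\frac1{2k^2}\sum_{i,j}|a_i-a_j|$. Jensen's inequality and (16) give

$$0\le\max_ib_i=\varphi(0)\le E_{\hat Q}\varphi<\frac1k\sum_ia_i^\top z_i=\frac1{2k^2}\sum_{i,j}(a_i-a_j)^\top(z_i-z_j)\le\lambda g.\tag{17}$$

So $g>0$, and after dividing $\varphi$ by $g$ we may assume $g=1$. Then

$$\sum_i|a_i|\le\frac1k\sum_{i,j}|a_i-a_j|=2k,\qquad\sum_i|b_i|=2\sum_ib_i^+\le2k.$$

Hence $\varphi\in\mathcal F$. Equal weights in (8), together with (9), show that $E\varphi(Z^*)\ge1$. By (15), $E_{\hat Q}\varphi\ge1-D\ge\lambda$, which contradicts (17).

*Step 2: $D\le\varepsilon/2$ with probability at least $1-\delta$.* Let $s_j$ and $s_{ij}$ be independent symmetric signs. Maurer's contraction inequality [17] states that, for a class of $\mathbb R^k$-valued functions $F$, fixed points $y_j$ and a function $h$ that is 1-Lipschitz in the Euclidean norm,

$$E\sup_F\sum_js_j\,h(F(y_j))\le\sqrt2\,E\sup_F\sum_{i,j}s_{ij}F_i(y_j).$$

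We apply symmetrization and then this inequality, with $h$ the largest coordinate. The result is

$$ED\le\frac2N\,E\sup_{\varphi\in\mathcal F}\sum_js_j\varphi(Z_j)\le\frac{4\sqrt2\,k}N\Big(E\max_{i\le k}\Big|\sum_js_{ij}Z_j\Big|+E\max_{i\le k}\Big|\sum_js_{ij}\Big|\Big).$$

Write $r=r_m$, so that $|Z_j|\le r$ and $1\le r\le\sqrt m$. Given the sample, $|\sum_js_{ij}Z_j|$ has mean at most $r\sqrt N$ and changes by at most $2r$ when one sign changes. By the bounded differences inequality [2, Theorem 6.2], it is subgaussian about its mean with variance factor $Nr^2$. The same holds for $|\sum_js_{ij}|$. Each expected maximum is thus at most $r\sqrt N(1+\sqrt{2\ln k})$, and

$$ED\le8\sqrt2\,kr\,\big(1+\sqrt{2\ln k}\big)/\sqrt N.$$

Every function in $\mathcal F$ is $2k$-Lipschitz, so replacing one $Z_j$ changes $D$ by at most $4kr/N$. By the bounded differences inequality again, with probability at least $1-\delta$,

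$$D\le ED+2\sqrt2\,kr\sqrt{\ln(1/\delta)/N}.$$

The number $\Lambda=\ln\frac3{\varepsilon\delta}$ is at least $\max\{1,\ln k,\ln(1/\delta)\}$. On the same event, (14) therefore gives

$$D\le(16+10\sqrt2)\,kr\sqrt{\Lambda/N}\le\frac{93}\varepsilon\sqrt{\frac{m\Lambda}N}\le\frac{93}{200}\,\varepsilon<\frac\varepsilon2.\qquad\square$$

## 4. Extensions

In multistage problems, the interval containing a forecast error may move with the past while its length remains bounded. The class $\mathcal P_K$ describes this situation, and its majorants can be combined stage by stage.

**Corollary 4.1:** *Let $\omega_1,\dots,\omega_T$ be adapted to a filtration. Suppose that the conditional distribution of $\omega_t$ given the past belongs almost surely to $\mathcal P_{K_t}$, with $K_t$ nonrandom. Let $Z_1,\dots,Z_T$ be independent majorants of these classes. Then, for every jointly convex $\varphi$,*

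$$E\varphi(\omega_1,\dots,\omega_T)\le E\varphi(Z_1,\dots,Z_T).$$

**Proof:** Take the $Z_t$ independent of the filtration. For $t=T,\dots,1$, condition on the past at time $t-1$ and on $Z_{t+1},\dots,Z_T$. By Definition 2.2, replacing $\omega_t$ by $Z_t$ does not decrease the conditional expectation. □

For example, let $F$ be a measurable $\mathbb R^m$-valued function of $T$ independent inputs. Suppose that changing input $t$ changes $F$ by at most $V_t$ in Euclidean norm. The increments of its Doob martingale then have conditional distributions in $\mathcal P_{V_t}$. By Theorem 2.8 and Corollary 4.1, $F-EF$ is dominated in convex order by

$$N\Big(0,\ \frac\pi8\sum_tV_t^2\,I\Big).$$

This extends the scalar inequality of [7] to every dimension with the same constant. The case $T=1$ shows that the constant cannot be reduced in general.

A second extension needs range information only on the differences between competing losses. It has the form of Theorem 1.3 in [20], with a stronger hypothesis and an optimal constant.

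**Corollary 4.2:** *Let $(Y_1,\dots,Y_k)$ be centred and let $(W_1,\dots,W_k)$ be centred and jointly normal. Suppose that each $Y_i-Y_j$ takes its values in an interval of length $(E(W_i-W_j)^2)^{1/2}$. Then, for all real $b_i$,*

$$E\max_i(Y_i+b_i)\le E\max_i\big(\sqrt{\pi/8}\,W_i+b_i\big),$$

*and $\sqrt{\pi/8}$ is the smallest constant valid in general.*

**Proof:** Write $W_i=a_i^\top\zeta$ with $\zeta$ standard normal in $\mathbb R^d$, $d\ge3$, and define $\varphi$ by (7). Let $I$ maximize $Y_i+b_i$, and let $(Y',I')$ be an independent copy of $(Y,I)$. Then

$$EY_I=\tfrac12E\big[(Y_I-Y_{I'})-(Y'_I-Y'_{I'})\big]\le\tfrac12E|a_I-a_{I'}|.$$

The left-hand side of the claim is thus at most $G_B(\varphi)$. By (9), Jensen's inequality and the identity $\sqrt{\pi/8}\,E|\zeta|=r_d$, this is at most $E\varphi(\sqrt{\pi/8}\,\zeta)$. Equality holds for $k=2$, $b_1=b_2=0$, $Y_2=W_2=0$, $Y_1$ uniform on $\pm\frac12$ and $W_1$ standard normal. □

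## 5. Conclusions

The uniform distribution behind Dupačová's formula (2) is the projection of a sphere in $\mathbb R^3$, and that sphere bounds all convex losses under a diameter constraint. In higher dimensions a sphere remains the unique majorant of least variance, although no majorant is exact for all simple recourse losses. For fixed accuracy and confidence, it can be replaced by a number of scenarios linear in the dimension.

Convexity in the random parameters was used throughout, while convexity in the decision played no role. Two questions remain open. We do not know the correct dependence on $\varepsilon$ in Theorem 3.2. We have also found majorants of least variance only for Euclidean balls and boxes, and not for a general set $K$.
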